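\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Brownian approximation of an arbitrary martingale up to the size of its jumps via Bayesian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate an arbitrary martingale by a time-changed Brownian motion, with an error bound that depends only on the sizes of its jumps. When the clock is one third of the realized plus two thirds of the predictable quadratic variation, the uniform error is at most of order $\sup_k x_k^*\ln(k+1)$, where $x_k^*$ is the $k$-th largest jump. This is sharp for every sequence of jump sizes. For bounded jumps the error at a given time does not grow at all, and no other weights have this property. In the self-normalized clock we prove a Sakhanenko-type inequality of every order for all martingales, and use it to transfer almost sure laws of Brownian motion to game-theoretic probability.
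\end{abstract}

\section{Introduction}

The standard way to carry a law of Brownian motion $W$ over to a martingale $S_n=x_1+\dots+x_n$ is the Skorokhod embedding $S_n=W(\tau_n)$, as in Strassen \cite{Strassen}. The stopping time $\tau_n$ then has to be replaced by a clock belonging to the martingale, such as
\[
A_n^2=\sum_{i=1}^n x_i^2 \qquad\text{or}\qquad V_n=\sum_{i=1}^n E[x_i^2\mid\cF_{i-1}].
\]
Even for coin tossing this costs an error of order at least $n^{1/4}$ \cite{Kiefer}. For i.i.d.\ summands with exponential moments, Koml\'os, Major and Tusn\'ady (KMT) \cite{KMT} obtained the error $O(\ln n)$ by another construction. For independent summands, Sakhanenko (see \cite{Sakhanenko}) obtained
\begin{equation}
\label{eq:sakhanenko}
E\sup_n|S_n-W(V_n)|^p\le C_p\sum_n E|x_n|^p,\qquad p>2.
\end{equation}
Rates of this quality have been extended to several classes of weakly dependent sequences; see \cite{BLW}, \cite{MR}, \cite{CDKM}, \cite{Sharp}. These results rely on a decay of dependence, which a martingale need not have. On the other hand, a continuous martingale is exactly a Brownian motion in the clock of its quadratic variation, whatever its dependence \cite{Dambis}, \cite{DS}. Vovk \cite{Vovk} proved a game-theoretic form of this fact.

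Our starting point is the work of Sato, Miyabe and Takemura \cite{SMT}. In a game with no assumption on dependence and no upper bound on the moves, they showed that Bayesian mixtures force, in the clock $A_n^2$, exactly the upper class of Brownian motion. This is the validity half of the Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm (EFKP-LIL), and they hoped for a treatment that would also streamline the sharpness half. We ask whether the whole path is Brownian in such a clock, and to what accuracy.

The answer is cleanest for the \emph{mixed clock}
\[
T_n=\tfrac13A_n^2+\tfrac23V_n .
\]
Let $x_1^*\ge x_2^*\ge\cdots$ be the decreasing rearrangement of $(|x_n|)$. For every square integrable martingale we construct a Brownian motion such that
\begin{equation}
\label{eq:intro-mixed}
\Big\|\sup_n|S_n-W(T_n)|\Big\|_r\le C_r\Big\|\sup_k x_k^*\ln(k+1)\Big\|_r,\qquad r>2.
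\end{equation}
Nothing is assumed about dependence or boundedness. For every prescribed sequence $(x_k^*)$ there is a martingale for which the reverse inequality holds with every Brownian motion.

A second feature of this clock is that the error does not accumulate. If $|x_n|\le1$, then the distance between the martingale and $W$ at clock time $t$ has an exponential tail \emph{uniformly in $t$}. We show that for any weight other than $1/3$ the mean square error can be forced to grow like $\ln t$. This lower bound covers skewed i.i.d.\ sums in their deterministic clock, so the bounded error improves on what is possible even in the setting of KMT.

A third feature is that the construction also works in the \emph{self-normalized clock} $A_n^2$, where no second moment is needed. For every martingale we obtain
\begin{equation}
\label{eq:intro-self}
\Big\|\sup_n|S_n-W(A_n^2)|\Big\|_r\le C_{p,r}\Big\|\Big(\sum_n|x_n|^p\Big)^{1/p}\Big\|_r,\qquad r>1,\quad 1\le p<\infty .
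\end{equation}
Since $p$ is arbitrary, the barrier $n^{1/4}$ disappears. As a consequence, in the bounded forecasting game Skeptic can force every almost sure law of Brownian motion that tolerates an error $O(t^\gamma)$ for some $\gamma>0$. A one-sided version holds in the game of \cite{SMT}.

The proof borrows several known ideas. We replace the moves by Brownian pieces one at a time, as in Lindeberg's method, but we compose couplings of whole paths. Each replacement uses the innovation process of filtering theory \cite{FKK} after a time inversion. The link between time inversion and mixtures is from \cite{RS} and \cite{Lerche}, and related stochastic constructions were used for the central limit theorem in \cite{EMZ}. The weights $1/3$ and $2/3$ appear in an exponential inequality of Delyon \cite{Delyon}.

Throughout, monotonicity is meant in the weak sense. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

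Section \ref{sec:coupling} defines the coupling for one round. Section \ref{sec:preliminary} estimates it and composes the rounds. Section \ref{sec:rate} proves the three approximation theorems, and Section \ref{sec:sharpness} proves the lower bounds. Section \ref{sec:games} treats the forecasting games, and Section \ref{sec:discussions} lists what remains open.

\section{The two clocks and the Bayesian coupling}
\label{sec:coupling}

Let $(x_n)_{n\ge1}$ be martingale differences for a filtration $(\cF_n)_{n\ge0}$. Write $E_{n-1}$ for conditional expectation given $\cF_{n-1}$, $\mu_n$ for the conditional law of $x_n$, and $\sigma_n^2=E_{n-1}x_n^2$. We assume that $\cF_n=\sigma(\omega_0,\dots,\omega_n)$ for real random variables $\omega_i$. This is harmless, since any filtration can be shrunk to the one generated by the countably many variables under consideration. Brownian motions are defined on an extension of the probability space.

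First we consider a single round. Let $\mu\ne\delta_0$ be a law with mean zero. We attach to each move $x$ a duration $v=v(x)$ and a size $R=R(x)$, in one of two ways.
\begin{itemize}
\item[(M)] $\mu$ has finite variance $\sigma^2$, $\ v=(x^2+2\sigma^2)/3$, and $R=\max(|x|,2\sigma)$.
\item[(S)] $\mu$ is carried by two points, $\ v=x^2$, and $R=|x|$.
\end{itemize}
Let $\rho>0$ be the smallest value of $R$ on the support of $\mu$. In both cases
\begin{equation}
\label{eq:vR}
|x|\le R,\qquad R^2/6\le v\le R^2,\qquad \mu(R=\rho)\ge1/2 .
\end{equation}

Let $X$ have law $\mu$, and let $W'$ and $B$ be Brownian motions, all three independent. The process
\[
Z(s)=X+W'(s-v(X)),\qquad s\ge v(X),
\]
makes one move and is Brownian afterwards. We want a Brownian motion $W$ such that $Z(s)-W(s)$ tends to zero quickly as $s\to\infty$.

Invert time by putting $Y(u)=uZ(1/u)$ and $Y(0)=0$. Given $X=x$, the process $Y$ is Gaussian with mean $ux$ and covariance $u(1-vu')$ for $u\le u'\le 1/v$. So it is a Brownian bridge from $0$ to $x/v$ on $[0,1/v]$. Its law on $[0,u]$, $u<1/v$, has density $L_x(Y(u),u)$ with respect to Wiener measure, and its drift is $\beta_x(Y(u),u)$, where
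\begin{equation}
\label{eq:L}
L_x(\theta,u)=\frac1{\sqrt{1-vu}}\exp\left(\frac{x^2}{2v}-\frac{(x-v\theta)^2}{2v(1-vu)}\right),\qquad
\beta_x(\theta,u)=\frac{\partial_\theta L_x}{L_x}=\frac{x-v\theta}{1-vu}.
\end{equation}
Note that $L_x(\theta,0)=\exp(\theta x-\theta^2v/2)$ is the familiar approximation to the capital $1+\theta x$ obtained by betting the proportion $\theta$. In \cite{SMT} the mixture is taken over $\theta$. Here we take it over $x$, with $\mu$ as the prior.

Let $\kappa(x)=1/(4R(x)^2)$ and $\kappa=\kappa(X)$. For $0\le u<1/(4\rho^2)$ define the mixture and the posterior drift by
\[
H(\theta,u)=\int_{\kappa(x)>u}L_x(\theta,u)\,\mu(dx),\qquad
\hat\beta(\theta,u)=\frac1{H(\theta,u)}\int_{\kappa(x)>u}\partial_\theta L_x(\theta,u)\,\mu(dx).
\]
The \emph{Bayesian coupling} removes this drift up to time $\kappa$, continues with $B$, and inverts time again:
\begin{equation}
\label{eq:coupling}
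J(u)=Y(u\wedge\kappa)-\int_0^{u\wedge\kappa}\hat\beta(Y(r),r)\,dr+B(u)-B(u\wedge\kappa),\qquad W(s)=sJ(1/s).
\end{equation}
We write $W=\Phi(\mu,X,W',B)$. For $\mu=\delta_0$ we put $v=0$ and $W=W'$.

\section{Preliminary results}
\label{sec:preliminary}

We first check that the coupling has the right law.

\begin{lemma}
\label{lem:BM}
The process $W$ in \eqref{eq:coupling} is a standard Brownian motion.
\end{lemma}

\begin{proof}
Let $\cG_u$ be generated by $Y(r\wedge\kappa)$, $\one\{\kappa\le r\}$ and $B(r)$ for $r\le u$. By Bayes' formula
\[
E\big[\beta_X(Y(u),u)\one\{\kappa>u\}\mid\cG_u\big]=\hat\beta(Y(u),u)\one\{\kappa>u\}.
\]
Also $E\int_0^\kappa|\beta_X|\,du\le CE[\kappa R(X)]\le C/\rho$. The process $Y(u\wedge\kappa)-\int_0^{u\wedge\kappa}\beta_X\,dr$ is a martingale for the larger filtration $\cG_u\vee\sigma(X)$. Conditioning on $\cG_u$, we see that $Y(u\wedge\kappa)-\int_0^{u\wedge\kappa}\hat\beta\,dr$ is a $(\cG_u)$-martingale. Hence $J$ is a continuous martingale with quadratic variation $u$. By L\'evy's theorem it is a Brownian motion, and so is its time inversion $W$.
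\end{proof}

The next lemma is the place where the weight $1/3$ enters.

\begin{lemma}
\label{lem:drift}
Let $0\le u<1/(4\rho^2)$ and $\lambda=|\theta|+\sqrt u$. Then
\begin{align*}
|\hat\beta(\theta,u)|&\le C\int R^2\lambda\min(1,R\lambda)^2\,d\mu &&\text{in case {\rm(M)}},\\
|\hat\beta(\theta,u)|&\le C\int R\min(1,R\lambda)^2\,d\mu+C\rho^3\lambda^2 &&\text{in case {\rm(S)}}.
\end{align*}
\end{lemma}

\begin{proof}
If $\kappa(x)>u$, then $vu\le1/4$, and $x^2/v\le6$ by \eqref{eq:vR}. So \eqref{eq:L} gives
\begin{equation}
\label{eq:L-bounds}
ce^{-2R^2\theta^2}\le L_x\le Ce^{-R^2\theta^2/24},\qquad
|\beta_x|\le C(R+R^2|\theta|),\qquad
|\partial_\theta L_x|\le CRe^{-R^2\theta^2/32}.
\end{equation}
Since $\mu(R=\rho)\ge1/2$, we have $H\ge ce^{-2\rho^2\theta^2}$.

Suppose that $\rho\lambda\ge1/2$. If $R\ge8\rho$, then $|\partial_\theta L_x|\le CRH$. If $R<8\rho$, then $|\partial_\theta L_x|\le C\rho^2\lambda L_x$. Hence $|\hat\beta|\le C\int R\,d\mu+C\rho^2\lambda$. This implies both claims, because $R\lambda\ge1/2$ on the support of $\mu$.

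Now suppose that $\rho\lambda<1/2$, so that $H\ge c$. If $R\lambda<1/2$, then $\kappa(x)>u$, and Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\partial_\theta L_x(\theta,u)=x+(x^2-v)\theta+\tfrac12(x^3-3xv)(\theta^2-u)+O(R^4\lambda^3).
\end{equation}
The implied constant is absolute, since $R^{-1}\partial_\theta L_x$ is a smooth function of $(x/R,v/R^2,R\theta,R^2u)$ on a fixed compact set.

In case (M) the polynomial in \eqref{eq:taylor} equals
\[
Q(x)=x+\tfrac23(x^2-\sigma^2)\theta-\sigma^2x(\theta^2-u).
\]
The term $x^3$ has cancelled, and $\int Q\,d\mu=0$. If $R\lambda\ge1/2$, then both $|Q(x)|$ and $|\partial_\theta L_x|\one\{\kappa(x)>u\}$ are at most $CR^2\lambda$, by $\sigma\lambda\le1/4$ and \eqref{eq:L-bounds}. Thus for all $x$
\[
\big|\partial_\theta L_x\one\{\kappa(x)>u\}-Q(x)\big|\le CR^2\lambda\min(1,R\lambda)^2,
\]
and we integrate with respect to $\mu$.

In case (S) we have $x^2=v$. So \eqref{eq:taylor} and \eqref{eq:L-bounds} give $|\partial_\theta L_x\one\{\kappa(x)>u\}-x|\le CR\min(1,R\lambda)^2$, and we integrate again.
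\end{proof}

We return to the martingale. In case (M) we assume that it is square integrable. In case (S) we assume that each $\mu_n$ is carried by at most two points. Let $v_n$ and $R_n$ be the duration and the size of $x_n$ for the law $\mu_n$, and let $t_n=v_1+\dots+v_n$. Thus $t_n=T_n$ in case (M) and $t_n=A_n^2$ in case (S). In case (M) we also use the $\cF_n$-measurable measure
\[
m_n(dr)=r^2\big(\delta_{R_n}(dr)+P(R_n\in dr\mid\cF_{n-1})\big).
\]
Its total mass is at most $6v_n+5\sigma_n^2\le14v_n$.

\begin{proposition}
\label{prop:compose}
There are Brownian motions $W=W_0,W_1,W_2,\dots$ and random decreasing functions $\Theta_1,\Theta_2,\dots$ on $(0,\infty)$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $(W_n,\Theta_n)$ is independent of $\cF_n$. For every $s>0$ the variable $\xi_n(s)=\sqrt s\,\Theta_n(s)$ satisfies $\xi_n(s)\ge1$ and $E\exp(c_0\xi_n(s)^2)\le2$, where $c_0>0$ is absolute.
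\item[\rm(b)] For $s\ge v_n$ let $D_n(s)=x_n+W_n(s-v_n)-W_{n-1}(s)$. If $v_n=0$, then $D_n=0$. Otherwise, with $\Theta=\Theta_n(s)$,
\begin{align}
|D_n(s)|&\le C\int\Theta\min(1,r\Theta)^2\,m_n(dr)&&\text{in case {\rm(M)}},\label{eq:DM}\\
|D_n(s)|&\le C|x_n|^3\Theta^2+C\int|x|\min(1,|x|\Theta)^2\,\mu_n(dx)&&\text{in case {\rm(S)}}.\label{eq:DS}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a horizon $N$. Take independent Brownian motions $W_N,B_1,\dots,B_N$, independent of $(\omega_i)$, and define backwards
\[
W_{n-1}=\Phi(\mu_n,x_n,W_n,B_n),\qquad n=N,\dots,1 .
\]
We claim that $W_n$ is a Brownian motion independent of $(\cF_n,B_1,\dots,B_n)$. Suppose this holds for $n$. Then, given $(\cF_{n-1},B_1,\dots,B_{n-1})$, the triple $(x_n,W_n,B_n)$ is distributed as $(X,W',B)$ with $\mu=\mu_n$. Lemma \ref{lem:BM} gives the claim for $n-1$.

It follows that the law of $(\omega_0,\dots,\omega_n,B_1,\dots,B_n,W_0,\dots,W_n)$ is the same for all $N\ge n$. Kolmogorov's extension theorem gives a joint law for the infinite sequences. We realize it on an extension of the original space by sampling conditionally on $(\omega_i)$. Put
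\[
\Theta_n(s)=\frac1{\sqrt s}+\sup_{r\ge0}\frac{|W_n(r)|}{\max(r,s)}+\max_{u\le1/s}|B_n(u)| .
\]
By Brownian scaling the law of $\xi_n(s)$ does not depend on $s$. By time inversion, $\xi_n(1)-1$ is at most a sum of three variables distributed as $\max_{[0,1]}|B|$. This proves (a).

For (b), use the notation of Section \ref{sec:coupling} for the round $n$, and let $u=1/s$. Then
\begin{equation}
\label{eq:D-formula}
D_n(s)=\frac1u\int_0^{u\wedge\kappa}\hat\beta(Y(r),r)\,dr+s\big(Y(u)-Y(u\wedge\kappa)\big)-s\big(B_n(u)-B_n(u\wedge\kappa)\big).
\end{equation}
Since $|x_n|\le\sqrt{6s}$, we have $|Y(r)|+\sqrt r\le4\Theta$ for all $r\le u$. The bounds of Lemma \ref{lem:drift} are increasing in $\lambda$, and $\rho\le|x_n|$ in case (S). So the first term of \eqref{eq:D-formula} satisfies \eqref{eq:DM} or \eqref{eq:DS}. The other two terms vanish unless $s<4R_n^2$. In that case they are at most $CR_n^2\Theta$ in absolute value, and $R_n\Theta\ge1/2$. Hence they satisfy the same bounds.
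\end{proof}

\begin{remark}
\label{rem:one-sided}
In case (S) we may also allow rounds in which $\mu_n$ is a point mass at some $-a<0$. Lemma \ref{lem:BM} does not use the mean of $\mu$, and for such a round
\[
\hat\beta=\frac{-a-a^2\theta}{1-a^2u}\le a^3\theta^2 .
\]
So Proposition \ref{prop:compose} remains true with $D_n(s)$ in place of $|D_n(s)|$ in \eqref{eq:DS}.
\end{remark}

We record two elementary facts. Let $t\ge t_m$ and $s_n=t-t_{n-1}$. By telescoping,
\begin{equation}
\label{eq:telescope}
S_m+W_m(t-t_m)-W(t)=\sum_{n\le m}D_n(s_n).
\end{equation}
The intervals $(s_n-v_n,s_n]$ are disjoint, so every decreasing function $k\ge0$ satisfies
\begin{equation}
\label{eq:riemann}
\sum_{n\le m}v_nk(s_n)\le\int_0^\infty k(s)\,ds .
\end{equation}
Rounds with $v_n=0$ are omitted from such sums.

\section{Rate of approximation implied by the Bayesian coupling}
\label{sec:rate}

Typically $\Theta_n(s)$ is of order $s^{-1/2}$. So the error made in one round decays like $s^{-3/2}$ in the mixed clock, which is integrable, and like $s^{-1}$ in the self-normalized clock. We treat the mixed clock in Sections \ref{subsec:bounded} and \ref{subsec:maximal}, where $W$ is the Brownian motion of Proposition \ref{prop:compose} in case (M). The self-normalized clock is treated in Section \ref{subsec:self}.

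\subsection{Bounded error for bounded moves}
\label{subsec:bounded}

Let $\nu(t)=\min\{n: T_n\ge t\}$.

\begin{theorem}
\label{thm:bounded}
If $|x_n|\le1$ for all $n$, then for all $t\ge0$ and $y\ge0$
\[
P\big(\nu(t)<\infty,\ |S_{\nu(t)}-W(t)|>y\big)\le Ce^{-cy}.
\]
\end{theorem}

\begin{proof}
It suffices to bound the $L^q$ norm of the error by $Cq$ for all $q\ge1$. Write $\nu=\nu(t)$. Since $T_\nu\le t+1$, we can use \eqref{eq:telescope} at time $t+1$, with $s_n=t+1-T_{n-1}$. The variables $W(t+1)-W(t)$ and, by (a), $W_\nu(t+1-T_\nu)\one\{\nu<\infty\}$ have $L^q$ norm at most $C\sqrt q$.

Since $R_n\le2$, the bound \eqref{eq:DM} gives $|D_n(s_n)|\le Cv_n\min(\Theta,\Theta^3)\le Cv_nk(s_n)\zeta_n$, where
\[
k(s)=\min\big((q/s)^{1/2},(q/s)^{3/2}\big),\qquad \zeta_n=\max\big(1,\xi_n(s_n)/\sqrt q\big)^3 .
\]
The weights $w_n=v_nk(s_n)\one\{n\le\nu\}$ are $\cF_n$-measurable, and $\sum_nw_n\le4q$ by \eqref{eq:riemann}. By (a), $E[\zeta_n^q\mid\cF_n]\le C^q$ on $\{n\le\nu\}$. Jensen's inequality now gives
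\[
E\Big(\sum_nw_n\zeta_n\Big)^q\le(4q)^{q-1}E\sum_nw_n\zeta_n^q\le(4Cq)^q . \qedhere
\]
\end{proof}

\subsection{A maximal inequality for arbitrary moves}
\label{subsec:maximal}

We call $(b_n)$ a \emph{rate} if it is an increasing sequence in $(0,\infty]$ and each $b_n$ is $\cF_{n-1}$-measurable. Let
\[
\varphi(u)=u^2e^{-1/u},\qquad\varphi(0)=0 .
\]
The following is the main theorem.

\begin{theorem}
\label{thm:main}
For every square integrable martingale and every rate $(b_n)$,
\[
P\big(|S_n-W(T_n)|>Cb_n\ \text{for some }n\big)\le C\sum_nE\,\varphi\Big(\frac{|x_n|}{b_n}\Big).
\]
The Brownian motion $W$ does not depend on the rate.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} It suffices to prove that for all stopping times $\tau$ and all $y>0$
\begin{equation}
\label{eq:fixed-level}
P\Big(\sup_{n\le\tau}|S_n-W(T_n)|>Cy\Big)\le CE\sum_{n\le\tau}\varphi(|x_n|/y).
\end{equation}
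Indeed, apply this with $y=2^j$ and $\{n\le\tau\}=\{b_n\le2^j\}$, and sum over $j\in\mathbb Z$. Since $\varphi(u)/u$ is increasing, $\sum_{2^j\ge b}\varphi(|x|/2^j)\le2\varphi(|x|/b)$, and the theorem follows.

The conclusions of Proposition \ref{prop:compose} are preserved when $x_n$, $v_n$, $W_n(s)$, $\Theta_n(s)$ are replaced by $x_n/a$, $v_n/a^2$, $W_n(a^2s)/a$, $a\Theta_n(a^2s)$. We use nothing else, so we may take $y=1/4$. Below, all sums are restricted to $n\le\tau$.

\emph{Step 2: a good event.} Put $\phi_n=\int e^{-1/r}m_n(dr)=\varphi(R_n)+E_{n-1}\varphi(R_n)$. Since $E_{n-1}[x_n^2;\,|x_n|\ge\sigma_n/2]\ge3\sigma_n^2/4$, we have $\varphi(2\sigma_n)\le E_{n-1}\varphi(4|x_n|)$. Hence
\begin{equation}
\label{eq:phi-mean}
E\sum_n\phi_n\le4E\sum_n\varphi(4|x_n|).
\end{equation}
Define $\eta_n\ge1$ by $e^{2\eta_n}=e^2+\sum_{j\in\mathbb Z}2^{-|j|}\exp(c_0\xi_n(2^j)^2)$. Then $\eta_n$ is independent of $\cF_n$ and $Ee^{2\eta_n}\le C$. Because $\Theta_n$ is decreasing,
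\begin{equation}
\label{eq:eta}
\Theta_n(s)^2\le C\,\frac{\eta_n+|\ln s|}{s}\qquad\text{for all }s>0 .
\end{equation}
Divide the rounds into \emph{cells} according to the integer part of $T_{n-1}$. Let $\Lambda_n$ be the sum of $\phi_i$ over the rounds $i\le n$ in the cell of $n$, and put
\[
\Xi=\sum_n\big(\phi_n+\min(v_n,1)\Lambda_n\big)e^{2\eta_n}.
\]
The sum of $\min(v_n,1)$ over one cell is at most $2$, and the factor in front of $e^{2\eta_n}$ is $\cF_n$-measurable. Hence $P(\Xi>1)\le E\Xi\le CE\sum_n\phi_n$.

By \eqref{eq:phi-mean} and \eqref{eq:telescope}, it remains to prove a pathwise statement: if $\Xi\le1$, $m\le\tau$ and $s_n=T_m-T_{n-1}$, then $\sum_{n\le m}|D_n(s_n)|\le C$. Splitting the integral \eqref{eq:DM} at $r=1/\ell$, we have for every $\ell>0$
\begin{equation}
\label{eq:split}
|D_n(s_n)|\le Cv_n\min\big(\Theta,\Theta^3/\ell^2\big)+C\min\big(v_n,e^\ell\phi_n\big)\Theta,\qquad\Theta=\Theta_n(s_n).
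\end{equation}

\emph{Step 3: rounds with $s_n>1$.} Take $\ell=\eta_n$. By \eqref{eq:eta}, $\Theta^3/\ell^2\le Cs_n^{-5/4}$ and $\Theta\le C\sqrt{\eta_n}$. So these rounds contribute at most
\[
C\sum_{n\le m}v_n\min(1,s_n^{-5/4})+C\sum_n\phi_ne^{2\eta_n}\le C,
\]
by \eqref{eq:riemann} and $\Xi\le1$.

\emph{Step 4: rounds with $s_n\le1$.} These rounds have $v_n\le1$ and lie in at most two cells. We treat one cell. Since $\Xi\le1$, we have $0<\Lambda_n\le e^{-2}$. Put
\[
\ell_n=\tfrac12\ln(1/\Lambda_n)\ge1,\qquad z_n=\max(\eta_n-\ell_n,0).
\]
By \eqref{eq:eta}, $\Theta$ is at most $C$ times the larger of $\sqrt{\ell_n/s_n}$ and $\sqrt{(z_n+|\ln s_n|)/s_n}$. So \eqref{eq:split} with $\ell=\ell_n$ bounds $|D_n(s_n)|$ by a constant times
\begin{equation}
\label{eq:three}
\frac{v_n}{s_n}\min\Big(\sqrt{\ell_ns_n},\frac1{\sqrt{\ell_ns_n}}\Big)
+\min\Big(v_n,\frac{\phi_n}{\sqrt{\Lambda_n}}\Big)\sqrt{\frac{\ell_n}{s_n}}
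+v_n\sqrt{\frac{z_n+|\ln s_n|}{s_n}} .
\end{equation}

Both $\ell_n$ and $s_n$ are decreasing in $n$. Let $a$ be the value of $s_n$ at the last round with $\ell_ns_n\ge1$, if there is one. Up to that round $\ell_n\ge1/a$ and $s_n\ge a$, so the first term of \eqref{eq:three} is at most $v_na^{1/2}\max(s_n,a)^{-3/2}$. By \eqref{eq:riemann} these terms sum to at most $3$. Let $a'$ be the value of $s_n$ at the first round with $\ell_ns_n<1$, if there is one. From that round on $\ell_n\le1/a'$ and $s_n\le a'$, so the first term is at most $v_n(a's_n)^{-1/2}\one\{s_n\le a'\}$. These terms sum to at most $2$.

For the other two terms use Young's inequality $\sqrt{z/s}\le s^{-3/4}+z^{3/2}$, together with
\[
\ell_n^{3/2}\le C\Lambda_n^{-1/4},\qquad z_n^{3/2}\le\Lambda_ne^{2\eta_n},\qquad\sqrt{|\ln s_n|/s_n}\le Cs_n^{-3/4}.
\]
Their sum over the rounds under consideration is at most
\[
C\sum v_ns_n^{-3/4}+C\sum\phi_n\Lambda_n^{-3/4}+\sum v_n\Lambda_ne^{2\eta_n}.
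\]
The first sum is at most $\int_0^1s^{-3/4}ds=4$ by \eqref{eq:riemann}. So is the second, because the $\phi_n$ are the increments of $\Lambda_n\le1$. The third is at most $\Xi\le1$.
\end{proof}

\begin{corollary}
\label{cor:moments}
The inequality \eqref{eq:intro-mixed} holds for every square integrable martingale. Moreover,
\[
E\sup_n|S_n-W(T_n)|^p\le(Cp)^p\sum_nE|x_n|^p,\qquad p\ge3 .
\]
\end{corollary}

\begin{proof}
Let $\Delta=\sup_n|S_n-W(T_n)|$. The second claim follows by integrating \eqref{eq:fixed-level} with $\tau=\infty$, because $\int_0^\infty y^{p-1}\varphi(|x|/y)\,dy=\Gamma(p-2)|x|^p$.

For the first claim let $\tau$ be the first $n$ with $\sum_{i\le n}\varphi(|x_i|/y)>1$, and let $U_y=\sum_{n\le\tau}\varphi(|x_n|/y)$. Since $P(\tau<\infty)\le EU_y$, we get $P(\Delta>Cy)\le CEU_y$. Write $N=\sup_kx_k^*\ln(k+1)$. If $y<2N$, then $U_y\le1+(x_1^*/y)^2\le7(N/y)^2$. If $y\ge2N$, then $U_y\le\sum_k(k+1)^{-y/N}\le3\cdot2^{-y/N}$. Hence $\int_0^\infty y^{r-1}U_y\,dy\le C_rN^r$ for $r>2$.
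\end{proof}

For $|x_n|\le1$, Theorem \ref{thm:main} with $b_n=K\ln(2+T_{n-1})$ and $K\to\infty$ gives the almost sure error $O(\ln(2+T_n))$. By Theorem \ref{thm:bounded}, this logarithm comes only from taking a maximum over many times.

\subsection{The self-normalized clock}
\label{subsec:self}

For $p\ge1$ let $\varphi_p(u)=\min(u,u^p)$.

\begin{theorem}
\label{thm:self}
For every martingale there is a Brownian motion $W$ such that, for all $p\ge1$ and all rates $(b_n)$,
\[
P\big(|S_n-W(A_n^2)|>b_n\ \text{for some }n\big)\le C_p\sum_nE\,\varphi_p\Big(\frac{|x_n|}{b_n}\Big).
\]
\end{theorem}

The clock $A_n^2$ does not dominate the conditional variances, so the pathwise argument above is not available. We use instead a variant of the dual form of Doob's inequality.

\begin{lemma}
\label{lem:dual}
Let $q>1$, let $a_n\ge0$ be $\cF_n$-measurable, and let $\zeta_n\ge0$ be independent of $\cF_n$ with $\|\zeta_n\|_{2q}\le K$. Then
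\[
\Big\|\sum_n\zeta_n(a_n+E_{n-1}a_n)\Big\|_q\le C_qK\Big\|\sum_na_n\Big\|_q .
\]
\end{lemma}

\begin{proof}
Let $q'$ and $r<q'$ be the exponents conjugate to $q$ and $2q$. Take $G\ge0$ with $\|G\|_{q'}=1$, and put $G_n=(E_nG^r)^{1/r}$. H\"older's and Jensen's inequalities give $E_n[G\zeta_n]\le KG_n$ and $E_{n-1}G_n\le G_{n-1}$. Hence
\[
E\Big[G\sum_n\zeta_n(a_n+E_{n-1}a_n)\Big]\le KE\sum_na_n(G_n+G_{n-1})\le2K\Big\|\sup_nG_n\Big\|_{q'}\Big\|\sum_na_n\Big\|_q .
\]
Doob's inequality with exponent $q'/r>1$ gives $\|\sup_nG_n\|_{q'}\le C_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:self}]
Every law with mean zero is a mixture of mean zero laws on at most two points, with a mixing measure depending measurably on the law \cite[Lemma 14.4]{Kallenberg}. Using independent randomization, sample the component $\mu_n'$ of $\mu_n$ from its conditional law given $x_n$. In the filtration $\cF_n\vee\sigma(\mu_1',\dots,\mu_{n+1}')$ the conditional law of $x_n$ is $\mu_n'$, and rates remain rates. So we may assume case (S) and take $W$ from Proposition \ref{prop:compose}.

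As in Step 1 of the proof of Theorem \ref{thm:main}, it suffices to show that $\Delta=\sup_{n\le\tau}|S_n-W(A_n^2)|$ satisfies $P(\Delta>1)\le C_pE\sum_{n\le\tau}\varphi_p(|x_n|)$. Again all sums are restricted to $n\le\tau$.

For $j\in\mathbb Z$ put
\[
a_{n,j}=4^{-j}|x_n|^3\one\{|x_n|\le2^j\},\qquad\zeta_{n,j}=\xi_n(4^{j-1})^2\ge1 .
\]
Given $r,s>0$, let $j$ be the least integer with $4^j\ge\max(s,r^2)$. If $s\ge r^2$, then $r^3\Theta_n(s)^2\le4^{1-j}r^3\zeta_{n,j}$. If $s<r^2$, then $r\le4^{1-j}r^3$. So \eqref{eq:DS} gives, for $s\ge x_n^2$,
\[
|D_n(s)|\le C\sum_{j:\,4^j\ge s}\zeta_{n,j}(a_{n,j}+E_{n-1}a_{n,j}).
\]
Let $\mathcal I_j$ be the family of intervals $[i4^j,(i+1)4^j)$, $i\ge0$. Write $n\sim I$ if $A_{n-1}^2\in I$, which is an $\cF_{n-1}$-measurable event. An interval $[t-4^j,t]$ meets at most two members of $\mathcal I_j$. Hence \eqref{eq:telescope} gives
\[
\Delta\le C\sum_j\sup_{I\in\mathcal I_j}U_I,\qquad U_I=\sum_{n\sim I}\zeta_{n,j}(a_{n,j}+E_{n-1}a_{n,j}).
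\]
Split $a_{n,j}=a_{n,j}'+a_{n,j}''$ according to whether $|x_n|\le1$ or $|x_n|>1$, and correspondingly $U_I=U_I'+U_I''$. Since $\sum_ja_{n,j}\le2|x_n|$,
\begin{equation}
\label{eq:large}
E\sum_j\sum_{I\in\mathcal I_j}U_I''\le CE\sum_n|x_n|\one\{|x_n|>1\}.
\end{equation}
For the small moves let $q=p+1$. For $I\in\mathcal I_j$ we have $\sum_{n\sim I}4^{-j}x_n^2\one\{|x_n|\le2^j\}\le2$. So Jensen's inequality gives
\[
\Big(\sum_{n\sim I}a_{n,j}'\Big)^q\le2^{p}\sum_{n\sim I}4^{-j}|x_n|^{p+3}\one\{|x_n|\le2^j\wedge1\}\le2^{p-|j|}\sum_{n\sim I}|x_n|^p\one\{|x_n|\le1\}.
\]
Apply Lemma \ref{lem:dual} to each $U_I'$, bound $\sup_I(U_I')^q$ by the sum over $I$, and use Minkowski's inequality in $j$. We obtain
\begin{equation}
\label{eq:small}
E\Big(\sum_j\sup_{I\in\mathcal I_j}U_I'\Big)^q\le C_pE\sum_n|x_n|^p\one\{|x_n|\le1\}.
\end{equation}
Markov's inequality with \eqref{eq:large} and \eqref{eq:small} completes the proof.
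\end{proof}

\begin{corollary}
\label{cor:self}
The inequality \eqref{eq:intro-self} holds for every martingale. If the $x_n$ are identically distributed and $E|x_1|^p<\infty$ for some $p>1$, then $S_n-W(A_n^2)=o(n^{1/p})$ almost surely.
\end{corollary}

\begin{proof}
The norm $N=(\sum_n|x_n|^p)^{1/p}$ is decreasing in $p$, so for \eqref{eq:intro-self} we may assume $p>r$. Repeat the proof of Corollary \ref{cor:moments} with $\varphi_p$ in place of $\varphi$. Now $U_y\le2\varphi_p(N/y)$, and so $\int_0^\infty y^{r-1}U_y\,dy\le C_{p,r}N^r$.

For the second claim fix $\delta>0$. Then $\sum_nE\varphi_{p+1}(|x_1|/(\delta n^{1/p}))\le C_p\delta^{-p}E|x_1|^p$. Apply Theorem \ref{thm:self} with exponent $p+1$ and $b_n=\max(K,\delta n^{1/p})$. By dominated convergence the bound tends to zero as $K\to\infty$.
\end{proof}

\section{Sharpness of the bound and of the clock}
\label{sec:sharpness}

\subsection{The dependence on the jumps}

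The functional $\sup_kx_k^*\ln(k+1)$ cannot be lowered for any sequence of jump sizes. The proof is the classical argument with long runs, going back to Erd\H{o}s and R\'enyi \cite{ER}.

\begin{proposition}
\label{prop:norm}
Let $a_1\ge a_2\ge\dots\ge0$, and let $x_k=\pm a_k$ with independent fair signs, so that $T_n=A_n^2=V_n$. Then every Brownian motion $W$ satisfies
\[
E\sup_n|S_n-W(T_n)|\ge c\sup_ka_k\ln(k+1).
\]
\end{proposition}

\begin{proof}
Fix $k$ with $a_k>0$, and let $m=\max(1,\lfloor(\ln k)/5\rfloor)$. The events $W(T_i)-W(T_{i-1})>2a_i$, $i\le k$, are independent, and each has probability at least $1/44$. The set $\{1,\dots,k\}$ contains $\lfloor k/m\rfloor$ disjoint blocks of $m$ consecutive indices, and $\lfloor k/m\rfloor\ge44^m$ if $m>1$. So with probability at least $1/44$ all the events of some block occur. Over that block the increment of $W$ exceeds that of $S$ by at least $ma_k$. Hence the error is at least $ma_k/2$ at one of its ends.
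\end{proof}

\subsection{The weight one third}

For $\alpha\in[0,1]$ let $T_n^\alpha=\alpha A_n^2+(1-\alpha)V_n$. Let
\[
S^\alpha(t)=\sum_nx_n\one\{T_{n-1}^\alpha<t\}
\]
be the value of the martingale when this clock first reaches $t$. For bounded moves and $\alpha=1/3$, Theorem \ref{thm:bounded} gives a bounded mean square error. For any other weight every dyadic scale contributes to the error, much as in the matching theorem of \cite{AKT}.

\begin{theorem}
\label{thm:third}
Let the $x_n$ be i.i.d.\ with $|x_n|\le1$, $Ex_n=0$ and $Ex_n^3\ne0$, in their natural filtration. If $\alpha\ne1/3$, then every Brownian motion $W$ satisfies
\[
\liminf_{t\to\infty}\frac1{t\ln t}\int_0^tE\big(S^\alpha(s)-W(s)\big)^2ds>0 .
\]
\end{theorem}

\begin{proof}
In this proof constants may depend on $\alpha$ and on the law of $x_1$. Let $\sigma^2=Ex_1^2$, $\gamma=Ex_1^3$ and $v_n=\alpha x_n^2+(1-\alpha)\sigma^2\le1$. Let $I$ be a dyadic interval of length $l\ge1$, and let $h_I$ be $-1$ on its left half, $1$ on its right half and $0$ elsewhere. Then $g(t)=l^{-1}\int_t^\infty h_I$ is the tent of height $1/2$ over $I$. With $g_n=g(T_{n-1}^\alpha)$ put
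\[
M_I=\frac1l\int h_IS^\alpha=\sum_ng_nx_n,\qquad G_I=\frac1l\int h_IW,\qquad Q_I=\sum_ng_n^2v_n .
\]
The variable $G_I$ is centered Gaussian with variance at most $l$. The sums end at a stopping time with moments of all orders. The number of $n$ with $T_{n-1}^\alpha\in I$ is a renewal count, with second moment $O(l^2)$. So $EM_I=0$, and $EM_I^4=O(l^2)$ by Burkholder's inequality.

Let $M_n$ and $Q_n$ be the partial sums of $M_I$ and $Q_I$. Since $Ev_n=\sigma^2$ and $Ex_nv_n=\alpha\gamma$, the $n$-th increment of $M_n^3-3M_nQ_n$ has conditional mean $(1-3\alpha)\gamma g_n^3$. Therefore
\[
EM_I^3=3E[M_IQ_I]+(1-3\alpha)\frac{\gamma}{\sigma^2}E\sum_ng_n^3v_n .
\]
The sums $Q_I$ and $\sum_ng_n^3v_n$ are Riemann sums of mesh at most $1$. They differ from $\int g^2$ and $\int g^3=l/32$ by at most $1$. Hence
\[
EM_I^3=\frac{(1-3\alpha)\gamma}{32\sigma^2}\,l+O(\sqrt l).
\]
On the other hand $EG_I^3=0$, so the Cauchy--Schwarz inequality gives
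\[
|EM_I^3|\le\|M_I-G_I\|_2\,\|M_I^2+M_IG_I+G_I^2\|_2\le Cl\,\|M_I-G_I\|_2 .
\]
Thus $E(M_I-G_I)^2\ge c$ whenever $l\ge2^{m_0}$, for some fixed $m_0$. The functions $h_I/\sqrt{|I|}$ are orthonormal, and Bessel's inequality gives
\[
\int_0^{2^m}E\big(S^\alpha(s)-W(s)\big)^2ds\ge\sum_{I\subset[0,2^m]}|I|\,E(M_I-G_I)^2\ge c\,2^m(m-m_0). \qedhere
\]
\end{proof}

\section{Some consequences for the forecasting games}
\label{sec:games}

In the round $n$ of a forecasting game, Skeptic chooses $M_n\in\mathbb R$, then Reality chooses $x_n$, and Skeptic's capital becomes $\cK_n=\cK_{n-1}+M_nx_n$. In the bounded forecasting game (BFG) of \cite{SV} the constraint is $|x_n|\le1$. In the one-sided unbounded forecasting game (OUFG) of \cite{SMT} it is $x_n\ge-1$. Skeptic \emph{forces} an event if his capital is never negative and tends to infinity on every path outside the event.

\begin{theorem}
\label{thm:game}
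Let $\mathcal E\subset C[0,\infty)$ be a Borel set of Wiener measure one, and let $p\ge1$. Let $b_n\ge1$ be increasing in $n$ and determined by $x_1,\dots,x_{n-1}$. In OUFG Skeptic can force
\[
\sum_n\Big(\frac{|x_n|}{b_n}\Big)^p<\infty\ \ \Rightarrow\ \ \sup_n\frac{S_n-w(A_n^2)}{b_n}<\infty\ \ \text{for some }w\in\mathcal E .
\]
In BFG he can force the same with $|S_n-w(A_n^2)|$ in the numerator.
\end{theorem}

\begin{proof}
For $i\ge1$ choose a compact set $\mathcal E_i\subset\mathcal E$ of measure at least $1-2^{-i}$. Choose $K_i$ with $C_p(i+1)K_i^{-p}\le2^{-i}$, where $C_p$ is the constant of Theorem \ref{thm:self}. Call a history $(x_1,\dots,x_n)$ \emph{bad} if its \emph{cost} $\sum_{k\le n}(|x_k|/b_k)^p$ is at most $i$ and no $w\in\mathcal E_i$ satisfies
\begin{equation}
\label{eq:tube}
S_k-w(A_k^2)\le K_ib_k\qquad\text{for all }k\le n .
\end{equation}
In BFG take the absolute value on the left. A \emph{plan} continues a history $h$ for finitely many rounds, drawing each move from a mean zero law on at most two allowed moves. Let $f(h)$ be the supremum, over all plans, of the probability that the resulting history has a bad prefix.

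We claim that $f(\emptyset)\le2^{1-i}$. Given a plan, let it play $0$ once a bad prefix has occurred or the cost has exceeded $i$. In OUFG, whenever the positive move would make the cost exceed $i$, let it play the negative move with certainty. These changes do not lower the probability of a bad prefix, and afterwards the cost never exceeds $i+1$. Apply Theorem \ref{thm:self} with the rate $K_ib_n$. In OUFG we use its one-sided form, which has the same proof by Remark \ref{rem:one-sided}. With probability at least $1-2^{1-i}$, the Brownian motion lies in $\mathcal E_i$ and satisfies \eqref{eq:tube} throughout. This proves the claim.

Next we use the standard one-step duality. Concatenating plans gives $f(h,0)\le f(h)$ and, for allowed moves $-a<0<b$,
\[
\frac{f(h,b)-f(h)}b\le\frac{f(h)-f(h,-a)}a .
\]
Let $M(h)$ be the supremum of the left-hand side over $b$. Then $f(h,x)\le f(h)+M(h)x$ for every allowed $x$. So the strategy that starts with $2^{1-i}$ and bets $M(h)$ always has capital at least $f\ge0$. After a bad prefix its capital stays at least $1$. Its bets are bounded in absolute value by its capital, so these strategies can be summed over $i$.

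Now take a path of finite cost for which the conclusion fails, and let $i$ exceed the cost. The sets of $w\in\mathcal E_i$ satisfying \eqref{eq:tube} are compact, decrease with $n$, and have empty intersection. Hence one of them is empty, and the path has a bad prefix. This holds for all large $i$, so the total capital tends to infinity.
\end{proof}

In BFG the hypothesis is automatic for $b_n=(1+A_{n-1}^2)^\gamma$ and $p>\max(2,1/\gamma)$. So for every $\gamma>0$ Skeptic can force
\[
S_n=w(A_n^2)+O\big((1+A_n^2)^\gamma\big)\quad\text{for some }w\in\mathcal E .
\]
For instance, replacing $\psi$ by $\psi\pm1/\psi$ does not affect the integral test of EFKP-LIL. It moves the boundary $\sqrt t\,\psi(t)$ by much more than $t^{1/4}$ in the relevant range $\psi(t)\le2\sqrt{\ln\ln t}$. Thus the validity and the sharpness in BFG, both known from \cite{Sasai}, are instances of one statement. The same statement covers laws that the error $t^{1/4}$ would destroy, such as those for increments over windows of length $t^\delta$ with small $\delta>0$.

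\section{Discussions}
\label{sec:discussions}

The Bayesian coupling is not an embedding. The Brownian motion depends on the future of the martingale, and the times $T_n$ need not be stopping times for it. This freedom is what allows the error of each round to die out instead of being carried forward.

For the mixed clock, Corollary \ref{cor:moments} and Proposition \ref{prop:norm} determine the best bound in terms of the jump sizes. For the self-normalized clock we have not determined it. Every $\ell^p$ norm suffices, and nothing smaller than $\sup_kx_k^*\ln(k+1)$ does. Theorem \ref{thm:third} shows that errors from distant scales accumulate in this clock, and we do not know whether Reality can exploit this by placing her large moves adaptively.

Two limitations of Theorem \ref{thm:game} should be noted. In OUFG it needs a growth condition on the moves, so it does not contain the validity theorem of \cite{SMT}, which needs none. Also, its strategies come from duality. It would be useful to know which Brownian laws can be forced by explicit mixtures like those of \cite{SMT}.

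\begin{thebibliography}{99}
\small

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{BLW} I.~Berkes, W.~Liu and W.~B. Wu. Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.}, 42:794--817, 2014.

\bibitem{CDKM} C.~Cuny, J.~Dedecker, A.~Korepanov and F.~Merlev\`ede. Rates in almost sure invariance principle for quickly mixing dynamical systems. arXiv:1811.09094, 2018.

\bibitem{Dambis} K.~E. Dambis. On the decomposition of continuous submartingales. \emph{Theory Probab. Appl.}, 10:401--410, 1965.

\bibitem{Delyon} B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 14:752--779, 2009.

\bibitem{DS} L.~E. Dubins and G.~Schwarz. On continuous martingales. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 53:913--916, 1965.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48:2494--2524, 2020.

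\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On a new law of large numbers. \emph{J. Analyse Math.}, 23:103--111, 1970.

\bibitem{FKK} M.~Fujisaki, G.~Kallianpur and H.~Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.}, 9:19--40, 1972.

\bibitem{Kallenberg} O.~Kallenberg. \emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.

\bibitem{Kiefer} J.~Kiefer. On the deviations in the Skorokhod--Strassen approximation scheme. \emph{Z. Wahrsch. Verw. Gebiete}, 13:321--332, 1969.

\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's and the sample DF, I and II. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975, and 34:33--58, 1976.

\bibitem{Lerche} H.~R. Lerche. \emph{Boundary Crossing of Brownian Motion}. Springer, 1986.

\bibitem{MR} F.~Merlev\`ede and E.~Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.}, 20, 2015.

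\bibitem{RS} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429, 1970.

\bibitem{Sakhanenko} A.~I. Sakhanenko. Estimates in the invariance principle in terms of truncated power moments. \emph{Siberian Math. J.}, 47:1113--1127, 2006.

\bibitem{Sasai} T.~Sasai, K.~Miyabe and A.~Takemura. Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach. arXiv:1504.06398, 2015.

\bibitem{SMT} R.~Sato, K.~Miyabe and A.~Takemura. Relation between the rate of convergence of strong law of large numbers and the rate of concentration of Bayesian prior in game-theoretic probability. arXiv:1604.07911, 2016.

\bibitem{SV} G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.

\bibitem{Sharp} Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. Preprint, arXiv:2612.25775, 2026.

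\bibitem{Strassen} V.~Strassen. Almost sure behavior of sums of independent random variables and martingales. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~II, part~1, pages 315--343, 1967.

\bibitem{Vovk} V.~Vovk. Continuous-time trading and the emergence of probability. \emph{Finance Stoch.}, 16:561--609, 2012.

\end{thebibliography}

\end{document}
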